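# Error Accumulation in Local Quantum Diffusion Models: A 4/3 Law for Twirled Petz Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local quantum diffusion model undoes noise gate by gate with twirled Petz maps, each of which draws a fresh random angle. A single gate has error at most $\sqrt{\Delta_n}$, where $\Delta_n$ is the conditional mutual information it destroys. We determine how these errors accumulate for full-rank states in finite dimensions. The standard estimate adds them in $\ell^1$, whereas the errors of classical denoisers add in $\ell^2$. For twirled Petz maps the answer is $\ell^{4/3}$: the final trace distance is at most $5(\sum_n\Delta_n^{2/3})^{3/4}$. This is optimal up to a constant for every budget of losses for which it is nontrivial. If all gates share one angle, the classical law is restored with constant one. In continuous time, the twirled Petz Lindbladian can have an error of order one while the total loss $\Delta$ tends to zero. When it is built from exact local marginals, its error is $O(\sqrt{\Gamma\Delta}+\sqrt\Delta\,\ln(e+\Gamma/\Delta))$, where $\Gamma$ is the integrated noise strength, and the first term is necessary for $\Gamma\ge1$. All constants are independent of the dimension. The lower bounds use engineered noise on one qutrit and one qubit.

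## I. Introduction

A diffusion model reverses a noise process through many small denoising steps. None of the steps is exact, so the method depends on their errors accumulating slowly. Classically this follows from the chain rule for relative entropy, or from Girsanov's theorem in continuous time: the final Kullback–Leibler divergence is at most the sum of the score-matching losses [1, 2]. The resulting guarantee does not deteriorate when the steps are refined.

The quantum counterpart of a Bayes denoiser is the Petz map [3]. Its standard dimension-free guarantee requires a *twirl*, an average over a real rotation angle with a particular density [4–6]. Sang and Hsieh composed local twirled Petz maps to reverse Lindblad evolutions within a mixed-state phase [7]. Hu, Liu, Zhang and Gao carried this idea over to data distributions [8]. They also computed the continuous-time limit of the twirled map, proposed it as a *local quantum diffusion model*, and showed that it reduces to score-based denoising on diagonal states.

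These works control a sequence of recoveries by the triangle inequality, as do related algorithms for thermal states [9, 10]. The resulting bound diverges as the time step $\delta t$ tends to zero, and Ref. [8] suggests that the divergence is only technical. However, even if each gate loses information $O(\delta t)$, its error bound is $O(\sqrt{\delta t})$, so the sum still diverges. The single-gate theorem therefore says nothing about the continuous-time model.

We ask a question that has no classical counterpart: *what is the effect of drawing the angle again at every gate?* On diagonal states the angle does nothing. We find that for quantum states it decides how the errors add. With $\Delta_n$ the information lost at gate $n$, the bounds on the final trace distance are as follows.

| Denoiser | Error bound | $N$ equal losses with sum $\Delta$ |
|---|---|---|
| Fresh angles, triangle inequality [7] | $\sum_n\Delta_n^{1/2}$ | $N^{1/2}\sqrt\Delta$ |
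| Fresh angles, Theorem 2 (sharp) | $5\big(\sum_n\Delta_n^{2/3}\big)^{3/4}$ | $5N^{1/4}\sqrt\Delta$ |
| One shared angle, Theorem 1 | $\big(\sum_n\Delta_n\big)^{1/2}$ | $\sqrt\Delta$ |

The existing circuits thus perform better than their analysis suggests, but their dependence on the number of steps is real. In the continuous-time limit, a small total loss no longer implies recovery, and Theorem 3 identifies the additional parameter that is needed. Drawing the angle only once removes the problem without enlarging any gate.

Our proofs build on the complex interpolation method for recovery maps [5, 6, 11, 12]. The new step is to give each angle its own complex variable and to average over randomly directed lines. Section V discusses the relation to earlier work, and the Supplementary Materials (SM) contain the proofs.

## II. Local Quantum Diffusion Models

All Hilbert spaces are finite-dimensional and all logarithms are natural. We write $D$ for relative entropy and $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$ for fidelity. In inequalities, $c$ and $C$ denote positive absolute constants.

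A *forward process* consists of a state $\rho_0$, channels $\mathcal N_1,\dots,\mathcal N_N$ called gates, and a reference state $\sigma_n$ on the input of each gate. Put $\rho_n=\mathcal N_n(\rho_{n-1})$. **We assume throughout that all $\rho_n$, $\sigma_n$ and $\mathcal N_n(\sigma_n)$ have full rank.** The references of different gates need not be related. The *loss* of a gate and the total loss are

$$
\Delta_n=D(\rho_{n-1}\|\sigma_n)-D(\rho_n\|\mathcal N_n(\sigma_n))\ge0,\qquad \Delta=\sum_n\Delta_n. \tag{1}
$$

For an angle $\theta\in\mathbb R$, set $z=(1-i\theta)/2$. The rotated Petz map of gate $n$ is

$$
\mathcal R_{n,\theta}(\tau)=\sigma_n^{z}\,\mathcal N_n^\dagger\!\big(\mathcal N_n(\sigma_n)^{-z}\,\tau\,\mathcal N_n(\sigma_n)^{-\bar z}\big)\,\sigma_n^{\bar z}. \tag{2}
$$

The twirled map is its average against the density $f(\theta)=\pi/(2\cosh\pi\theta+2)$. Given random angles $\boldsymbol\theta=(\theta_1,\dots,\theta_N)$, define

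$$
\hat\rho_{\boldsymbol\theta}=\mathcal R_{1,\theta_1}\circ\cdots\circ\mathcal R_{N,\theta_N}(\rho_N),\qquad
\hat\rho=\mathbb E\,\hat\rho_{\boldsymbol\theta},\qquad
\varepsilon=\tfrac12\|\hat\rho-\rho_0\|_1 .
$$

Composing twirled maps is the same as taking independent angles with density $f$. Concavity of fidelity and the Fuchs–van de Graaf inequality give

$$
\varepsilon^2\le\mathbb E\big[-\ln F(\rho_0,\hat\rho_{\boldsymbol\theta})\big]. \tag{3}
$$

**Local references.** Suppose that gate $n$ acts on a region $A$. Choose a buffer $B$, and let $C$ be the rest of the system. The *local reference* is $\sigma_n=(\rho_{n-1})_{AB}\otimes(\rho_{n-1})_C$. With this choice $\mathcal R_{n,\theta}$ acts only on $AB$, and the loss is a drop in conditional mutual information (CMI) [7]:

$$
\Delta_n=I(A:C|B)_{\rho_{n-1}}-I(A:C|B)_{\rho_n}. \tag{4}
$$

**Continuous time.** Let $\dot\rho=-i[H,\rho]+\sum_l\mathcal D[a_l]\rho$ on $[0,T]$, where $\mathcal D[a]\rho=a\rho a^\dagger-\frac12\{a^\dagger a,\rho\}$. We assume that $\rho_0$ has full rank, that $H$ and the $a_l$ are piecewise constant, and that each jump uses a local reference.

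Apply Eqs. (1) and (2) to the gate $e^{s\mathcal D[a_l]}$ acting on $\rho_t$, and differentiate at $s=0$. This defines a loss rate $\dot\Delta_l(t)$ and a reverse Lindbladian $\tilde{\mathcal L}_{l,\theta}(t)$, which is the one computed in Ref. [8]. The *twirled denoiser* starts from $\rho_T$ and runs through the generators

$$
i[H,\cdot\,]+\sum_l\int f(\theta)\,\tilde{\mathcal L}_{l,\theta}(t)\,d\theta \tag{5}
$$

from $t=T$ to $t=0$. One can instead give each jump an angle that stays fixed in time. We set

$$
\Delta=\sum_l\int_0^T\dot\Delta_l\,dt,\qquad \Gamma=\sum_l\int_0^T\|a_l\|_\infty^2\,dt .
$$

## III. Theoretical Results

### A. One angle for all gates

Let $D_{\mathbb M}$ be the measured relative entropy, the largest classical relative entropy obtainable by measuring both arguments.

**Theorem 1.** *For any forward process, let all gates use the same angle $\theta$, drawn with density $f$. Then*

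$$
\mathbb E\big[-\ln F(\rho_0,\hat\rho_\theta)\big]\le\Delta
\qquad\text{and}\qquad
D_{\mathbb M}(\rho_0\|\hat\rho)\le\Delta .
$$

*Both inequalities also hold in continuous time.*

For classical processes, the second inequality is the usual chain-rule bound on the Kullback–Leibler divergence.

The theorem also covers an imperfect starting state. To start the denoiser from a full-rank state $\tau$ in place of $\rho_N$, append the trace map as a last gate with reference $\tau$. Its recovery prepares $\tau$, and its loss is $D(\rho_N\|\tau)$.

### B. Independent angles

Now divide the gates into $M$ groups, which may be interleaved in any order. The gates in a group share an angle, and the $M$ angles are independent with density $f$. Let $\Delta^{(j)}$ be the total loss of group $j$. Singleton groups give the circuits of Ref. [7].

**Theorem 2 (the 4/3 law).**

*(a) For every forward process and every grouping,*

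$$
\mathbb E\big[-\ln F(\rho_0,\hat\rho_{\boldsymbol\theta})\big]\le24\Big(\sum_{j=1}^M(\Delta^{(j)})^{2/3}\Big)^{3/2},
\qquad
\varepsilon\le5\Big(\sum_{j=1}^M(\Delta^{(j)})^{2/3}\Big)^{3/4}.
$$

*The same holds in continuous time when the jumps are divided into $M$ groups.*

*(b) For every $M$ and all $\delta_1,\dots,\delta_M>0$, there is a grouped forward process on a qutrit and a qubit, with local references, such that $\Delta^{(j)}\le\delta_j$ for all $j$ and*

$$
\varepsilon\ge c\min\Big\{1,\Big(\sum_j\delta_j^{2/3}\Big)^{3/4}\Big\}.
$$

*Each group consists of one lossy gate and one lossless gate. The lower bound remains valid if these two also receive independent angles.*

The example in (b) explains the exponent. Consider a weak decay of strength $s$ whose reference is misaligned with the decaying level by an amount $\mu$. The loss is of order $\mu^2s$. The recovery applies a coherent rotation of order $\mu s$, even to a state that the decay leaves untouched.

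A fresh angle dephases this rotation by only $O(s^2)$. The rotations of successive gates therefore add until $\sum_js_j^2$ is of order one. Under that constraint, their sum $\sum_j\sqrt{\delta_js_j}$ is largest for $s_j\propto\delta_j^{1/3}$, which gives the stated law. A shared angle acts instead as a persistent detuning, and for most values of the angle the rotations cancel.

### C. The continuous-time twirl

When the steps are refined at fixed total strength, $\sum_js_j^2$ tends to zero and the dephasing disappears. The accumulation is then limited by the total strength $\Gamma$.

**Theorem 3.** *Consider the twirled denoiser (5) with local references.*

*(a) Its error satisfies*

$$
\varepsilon\le C\sqrt\Delta\,\Big[\sqrt\Gamma+\ln\big(e+\Gamma/\Delta\big)\Big],
$$

*where the right side is read as zero if $\Delta=0$.*

*(b) For all $\gamma\ge1$ and $0<\delta\le1/\gamma$, there is an example on a qutrit and a qubit, with a time-independent forward Lindbladian, for which $\Gamma\le\gamma$, $\Delta\le\delta$ and $\varepsilon\ge c\sqrt{\gamma\delta}$.*

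Taking $\gamma=1/\delta$ gives $\Delta\to0$ with $\varepsilon\ge c$. Hence no recovery guarantee in terms of $\Delta$ alone holds for the generator (5), even in dimension six. For $\Gamma\ge1$, the condition $\Gamma\Delta\to0$ is sufficient for recovery, and it cannot be weakened to $\Gamma\Delta=O(1)$.

## IV. Consequences for Denoiser Design

First, the angle should be drawn once per run. This leaves the support of every gate unchanged and requires one shared real number. Theorem 1 also implies that some deterministic angle achieves $F\ge e^{-\Delta}$, although that angle may depend on the process. If each of $K$ sites draws its own angle and keeps it, Theorem 2 gives $\varepsilon\le5K^{1/4}\sqrt\Delta$, independently of the time step.

Second, narrower buffers suffice. Suppose that the CMI before each of the $N$ gates is at most $I_0e^{-r/\xi}$ for buffer width $r$. By Eq. (4), error $\varepsilon$ is guaranteed at

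$$
r=\xi\ln\big(CI_0N^{b}/\varepsilon^2\big).
$$

The triangle inequality gives $b=2$. Theorem 2 gives $b=3/2$ for the same circuit, and a shared angle gives $b=1$. In continuous time, suppose that each of $K$ jumps has loss *rate* at most $I_0e^{-r/\xi}$. A shared angle then needs only $r=\xi\ln(I_0KT/\varepsilon^2)$.

Third, the references may be learned. If $\rho_{AB}$ is replaced by a full-rank model $\tilde\rho_{AB}$, the loss (4) increases by exactly

$$
D(\rho_{AB}\|\tilde\rho_{AB})-D\big(\mathcal N(\rho_{AB})\,\|\,\mathcal N(\tilde\rho_{AB})\big).
$$

With a shared angle, the losses from truncation, learning and initialization therefore add, as they do classically.

## V. Relation to Earlier Recovery Bounds

For one gate, the fidelity bound in Theorem 1 is due to Junge, Renner, Sutter, Wilde and Winter [6], following Refs. [4, 5]. The measured bound is due to Sutter, Berta and Tomamichel [11], whose multivariate trace inequality also yields a common angle for nested partial traces. Theorem 1 is a short extension of these methods to unrelated references, using the vector-valued form of the interpolation found in Ref. [12]. Our main new results are Theorems 2 and 3.

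The continuous-time Petz map at $\theta=0$ was studied by Kwon, Mukherjee and Kim [13]. Yang has recently bounded the error of a single map at a prescribed angle, with constants that depend on spectral data [14]. We know of no earlier dimension-free improvement on the triangle inequality for general circuits of twirled Petz maps.

Our averaging along lines is related to spectral averaging for random operators [15]. The factor $\sqrt M$ in the squared error for equal losses is analogous to the anticoncentration scale in the Littlewood–Offord problem [16].

## VI. Discussions

Quantum denoisers that agree at every single step, and that have the same classical limit, can obey different laws of error accumulation. The law depends on how their angles are correlated: a shared angle gives $\ell^2$, and independent angles give $\ell^{4/3}$.

Our lower bounds are worst-case statements. They use a decay together with a conditional refresh, and they have small CMI loss without having small CMI. They do not contradict the finite-step theorems of Refs. [7, 8]. We have not determined whether independent on-site depolarizing noise can saturate the 4/3 law, and we have not optimized the constant 24.

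---

# Supplementary Materials

Matrices carry the inner product $\langle\zeta,\xi\rangle=\operatorname{Tr}\zeta^\dagger\xi$ and its norm $\|\cdot\|_2$. A star denotes the adjoint for this inner product. We write $\eta_n=\rho_n^{1/2}$.

## S1. An Analytic Function for a Recovery Circuit

### A. A single gate

Consider a gate $\mathcal N$ with Kraus operators $K_k$, input $\rho$ and reference $\sigma$. Primes denote outputs, and $\eta=\rho^{1/2}$, $\eta'=\rho'^{1/2}$. For $z\in\mathbb C$ define

$$
U_z\xi=\sigma^z\,\mathcal N^\dagger(x)\,\rho^{1/2-z},\qquad x=\sigma'^{-z}\,\xi\,\rho'^{\,z-1/2}. \tag{S1}
$$

**Lemma S1.** *The family $U_z$ is entire and has the following properties.*

1. *It is a contraction for $0\le\operatorname{Re}z\le\frac12$.*
2. *$U_0\eta'=\eta$ and $U_0^*\eta=\eta'$. The derivative of $\langle\eta,U_z\eta'\rangle$ at $z=0$ is minus the loss of the gate.*
3. *For $z=(1-i\theta)/2$, put $A_k=\sigma^zK_k^\dagger\sigma'^{-z}$ and $B_k=\rho^zK_k^\dagger\rho'^{-z}$. Then $U_z^*(O\eta)=O'\eta'$, where $O'=\sum_kA_k^\dagger OB_k$ satisfies $\|O'\|_\infty\le\|O\|_\infty$.*

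*Proof.* On $\operatorname{Re}z=0$, the Kadison–Schwarz inequality gives

$$
\|\xi\|_2^2-\|U_z\xi\|_2^2=\operatorname{Tr}\rho\big[\mathcal N^\dagger(x^\dagger x)-\mathcal N^\dagger(x)^\dagger\mathcal N^\dagger(x)\big]\ge0. \tag{S2}
$$

On $\operatorname{Re}z=\frac12$ it gives

$$
\|\xi\|_2^2-\|U_z\xi\|_2^2=\operatorname{Tr}\sigma\big[\mathcal N^\dagger(xx^\dagger)-\mathcal N^\dagger(x)\mathcal N^\dagger(x)^\dagger\big]\ge0. \tag{S3}
$$

Since $U_z$ is bounded on the strip, the three-lines theorem proves 1.

The identities at $z=0$ follow from $\mathcal N^\dagger(1)=1$ and $\mathcal N(\rho)=\rho'$. Also,

$$
\langle\eta,U_z\eta'\rangle=\operatorname{Tr}\big[\rho^{1-z}\sigma^z\mathcal N^\dagger(\sigma'^{-z}\rho'^z)\big],
$$

whose derivative at zero is $-D(\rho\|\sigma)+D(\rho'\|\sigma')$. This proves 2.

The adjoint is

$$
U_z^*\zeta=\sum_k\sigma'^{-\bar z}K_k\sigma^{\bar z}\,\zeta\,\rho^{1/2-\bar z}K_k^\dagger\rho'^{\,\bar z-1/2}.
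$$

Substituting $\zeta=O\eta$ and $\bar z=1-z$ gives the formula in 3. The norm bound follows from $\sum_kA_k^\dagger A_k=\sum_kB_k^\dagger B_k=1$. ∎

### B. A circuit

For a forward process, define the entire function

$$
g(z_1,\dots,z_N)=\langle\eta_0,U_{1,z_1}\cdots U_{N,z_N}\eta_N\rangle .
$$

By Lemma S1, $|g|\le1$ on the product of strips, and near the origin

$$
g=1-\sum_nz_n\Delta_n+O(|z|^2). \tag{S4}
$$

Suppose that every $z_n=(1-i\theta_n)/2$. The $A_k$ are Kraus operators of the recovery map (2). The $B_k$ are Kraus operators of a channel taking $\rho'$ exactly to $\rho$. Let $A_{\mathbf k}$ and $B_{\mathbf k}$ be their products along the circuit. Then

$$
\hat\psi=\sum_{\mathbf k}A_{\mathbf k}\eta_N\otimes|\mathbf k\rangle,\qquad
\psi=\sum_{\mathbf k}B_{\mathbf k}\eta_N\otimes|\mathbf k\rangle
$$

purify $\hat\rho_{\boldsymbol\theta}$ and $\rho_0$, respectively. Iterating property 3 gives

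$$
\big\langle\eta_N,\,U^*_{N,z_N}\cdots U^*_{1,z_1}(O\eta_0)\big\rangle=\langle\hat\psi,O\psi\rangle. \tag{S5}
$$

With $O=1$, Uhlmann's theorem yields $|g|^2\le F(\rho_0,\hat\rho_{\boldsymbol\theta})$.

We now change variables to $p=\cot\pi z$. This maps the open strip onto the half-plane $\operatorname{Re}p>0$, with $z=1/(\pi p)+O(|p|^{-3})$ at infinity. The point $z=(1-i\theta)/2$ goes to

$$
p=iy,\qquad y=\tanh(\pi\theta/2),\qquad f(\theta)\,d\theta=\tfrac12\,dy .
$$

The twirl is therefore the uniform distribution of $y$ on $(-1,1)$. The boundary line $\operatorname{Re}z=0$ corresponds to $|y|>1$.

### C. The line inequality

Group the gates as in Theorem 2, with one variable $y_j$ for each group. Put $\Phi(\mathbf y)=-\ln F(\rho_0,\hat\rho_{\boldsymbol\theta})$ on $(-1,1)^M$, and $\Phi=0$ elsewhere. This function is nonnegative, and it is bounded because $F\ge\lambda_{\min}(\rho_0)$.

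**Lemma S2.** *For every $\mathbf b\in\mathbb R^M$ and $\mathbf u\in(0,\infty)^M$,*

$$
\int_{\mathbb R}\Phi(\mathbf b+t\mathbf u)\,dt\le2\Lambda(\mathbf u),\qquad \Lambda(\mathbf u)=\sum_j\frac{\Delta^{(j)}}{u_j}.
$$

*Proof.* Let $G(p)$ be the value of $g$ when the gates of group $j$ have half-plane coordinate $ib_j+u_jp$. Then $G$ is analytic and bounded by one for $\operatorname{Re}p>0$. Its boundary values satisfy $\ln|G(it)|\le-\frac12\Phi(\mathbf b+t\mathbf u)$ for almost every $t$. The Poisson inequality for bounded analytic functions gives, for $R>0$,

$$
\pi R\ln|G(R)|\le\int_{\mathbb R}\frac{R^2}{R^2+t^2}\,\ln|G(it)|\,dt. \tag{S6}
$$

By Eq. (S4), the left side tends to $-\Lambda(\mathbf u)$ as $R\to\infty$. Insert the boundary estimate on the right and use monotone convergence. ∎

*Proof of Theorem 1 for circuits.* The fidelity bound is Lemma S2 with $M=1$, $b=0$ and $u=1$.

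For the measured bound, fix $W>0$ and set

$$
G=\langle\eta_0,W^zU_{1,z}\cdots U_{N,z}\eta_N\rangle=1+z\,(\operatorname{Tr}\rho_0\ln W-\Delta)+O(z^2).
$$

This function is bounded on the strip, and $|G|\le1$ on $\operatorname{Re}z=0$. On the other boundary, Eq. (S5) with $O=W^{\bar z}$ gives $|G|^2\le\|W^z\hat\psi\|^2=\operatorname{Tr}W\hat\rho_\theta$. Letting $R\to\infty$ in Eq. (S6) and applying Jensen's inequality,

$$
\operatorname{Tr}\rho_0\ln W-\Delta\le\int f(\theta)\ln\operatorname{Tr}W\hat\rho_\theta\,d\theta\le\ln\operatorname{Tr}W\hat\rho .
$$

The claim follows from the variational formula $D_{\mathbb M}(\rho\|\tau)=\sup_{W>0}[\operatorname{Tr}\rho\ln W-\ln\operatorname{Tr}\tau W]$ [17]. ∎

### D. Passage to continuous time

Split time into steps of length $s$, and split each step into one gate for $H$ and one for each jump. The Hamiltonian gates have zero loss and are inverted exactly.

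The trajectory stays in a compact set of full-rank states. Hence each recovery map, and each $U_z$ on the strip, equals the identity plus $s$ times its derivative at $s=0$, up to $O(s^2)$. The remainder is uniform in time and grows at most polynomially in $|\operatorname{Im}z|$, so it is integrable against $f$.

As $s\to0$, the losses therefore converge to the integrals of the loss rates. Circuits with fixed angles converge to the corresponding Lindblad flows, and circuits with a fresh angle at every gate converge to the flow (5). Bounded convergence and lower semicontinuity of $D_{\mathbb M}$ transfer Theorems 1 and 2(a) from circuits to continuous time.

## S2. Upper Bound for Independent Angles

We prove Theorem 2(a) by averaging Lemma S2 over random directions. Each coordinate is made to move slowly near $\pm1$, so that the lines rarely leave the cube.

Fix $\lambda_j>0$ with $\sum_j\lambda_j^2=1$, and set

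$$
w_j(y)=\lambda_j\big(1-|y|+\lambda_j^{3/2}\big)^{2/3},\qquad\text{so that } w_j(\pm1)=\lambda_j^2 .
$$

Take independent variables $y_j$, uniform on $(-1,1)$, and $v_j$, with density $\frac32e^{-3|v|}$. Define $u_j=w_j(y_j)e^{v_j}$, and let $q(\mathbf y,\mathbf u)$ be the joint density of $\mathbf y$ and $\mathbf u$.

For fixed $\mathbf u$, the function $q$ is Lipschitz in $\mathbf y$ on the cube and vanishes outside it. Almost everywhere inside,

$$
\mathbf u\cdot\nabla_{\mathbf y}\,q=q\sum_kS_k,\qquad S_k=3\operatorname{sgn}(v_k)\,e^{v_k}\,w_k'(y_k).
$$

On any line parallel to $\mathbf u$, the supremum of $q$ is at most half its total variation, including the jumps at the faces of the cube. Apply Lemma S2 on each line, and integrate over the lines and then over $\mathbf u$. This gives

$$
\mathbb E\,\Phi(\mathbf y)\le\mathbb E\Big[\Lambda(\mathbf u)\,\Big|\sum_kS_k\Big|\Big]+\sum_k\mathbb E\big[\Lambda(\mathbf u)\,u_k\,\big|\,y_k=1\big]. \tag{S7}
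$$

In the last sum, the faces $y_k=\pm1$ contribute equally and each carries marginal density $\frac12$.

The $S_k$ are independent, and they are centered because $w_k'$ is odd. We have $\mathbb Ee^{\pm v}=9/8$ and $\mathbb Ee^{2v}=9/5$. Using $\int_0^1x^{-2/3}dx=3$, we find

$$
\mathbb E\frac1{u_j}\le\frac{27}{8\lambda_j},\qquad
\mathbb ES_k^2\le9\cdot\frac95\cdot\frac43\lambda_k^2=\frac{108}5\lambda_k^2,
$$

$$
\mathbb E\frac{|S_j|}{u_j}=2\ln\big(1+\lambda_j^{-3/2}\big)\le\frac3{\lambda_j},\qquad
\mathbb E[u_k\mid y_k=1]=\frac98\lambda_k^2 .
$$

In particular, $\mathbb E|\sum_{k\ne j}S_k|\le\sqrt{108/5}$. Separate the term $k=j$ in each sum of Eq. (S7) and use independence for the others. The coefficient of $\Delta^{(j)}$ is then at most

$$
\frac3{\lambda_j}+\frac{27}{8\lambda_j}\sqrt{\frac{108}5}+1+\frac{27}{8\lambda_j}\cdot\frac98<\frac{24}{\lambda_j}.
$$

Thus $\mathbb E\Phi\le24\sum_j\Delta^{(j)}/\lambda_j$. Choose $\lambda_j\propto(\Delta^{(j)})^{1/3}$, taking a limit if some losses vanish. This proves the fidelity bound, and Eq. (3) gives the bound on $\varepsilon$. ∎

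## S3. Upper Bound for the Continuous-Time Twirl

### A. One jump operator

For the gate $e^{s\mathcal D[a]}$ with a local reference, write

$$
U=1+s\,\mathsf K(p)+O(s^2),\qquad \eta'=\eta+s\dot\eta+O(s^2).
$$

The function $\mathsf K$ is analytic in the half-plane and at infinity. It grows at most linearly in $|\operatorname{Im}z|$, hence at most logarithmically at $p=\pm i$. Lemma S1 gives

$$
\mathsf K+\mathsf K^*\le0,\qquad \mathsf K(\infty)\eta=-\dot\eta,\qquad \mathsf K(\infty)^*\eta=\dot\eta .
$$

Define $\mathsf E_y=-\mathsf K(iy)-\mathsf K(iy)^*\ge0$ and $\mathcal E_y(\xi)=\langle\xi,\mathsf E_y\xi\rangle$.

**Lemma S3.** *The following hold.*

1. *$\int_{\mathbb R}\mathcal E_y(\eta)\,dy\le2\dot\Delta$.*
2. *If $|y|>1$ and $\|O\|_\infty\le1$, then $\mathcal E_y(O\eta)\le4\|a\|_\infty^2$.*
3. *If $|y|<1$, then $\mathcal E_y(\eta)\le4\|a\|_\infty^2$.*
4. *For every $\zeta$,*

$$
\Big|\int_{-1}^1\langle\zeta,\mathsf K(iy)\eta+\dot\eta\rangle\,dy\Big|\le\int_{\mathbb R}k(y)\sqrt{\mathcal E_y(\zeta)\,\mathcal E_y(\eta)}\,dy,
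$$

*where $k(y)=\frac12\mathbf 1_{|y|<1}+\frac1{2\pi}\big|\ln|\frac{1+y}{1-y}|\big|$ is square integrable.*

*Proof.* The harmonic function $-\operatorname{Re}\langle\eta,\mathsf K(p)\eta\rangle$ is nonnegative, so it dominates the Poisson integral of its boundary values $\frac12\mathcal E_y(\eta)$. By Lemma S1 and $\langle\eta,\dot\eta\rangle=0$, it equals $\dot\Delta/(\pi R)+O(R^{-2})$ at $p=R$. Letting $R\to\infty$ proves 1.

Differentiating Eqs. (S2) and (S3) at $s=0$ gives, with $x=\sigma^{-z}\xi\rho^{z-1/2}$,

$$
\mathcal E_y(\xi)=\begin{cases}\|[a,x]\rho^{1/2}\|_2^2,&|y|>1,\\[2pt] \|[a,x^\dagger]\sigma^{1/2}\|_2^2,&|y|<1.\end{cases}
$$

In case 2, $z$ is imaginary and $x=\sigma^{-z}O\rho^z$ has operator norm at most one, which proves the bound.

In case 3, $x^\dagger=\rho^{\bar z}\sigma^{-\bar z}$. The two terms of the commutator satisfy

$$
\|ax^\dagger\sigma^{1/2}\|_2^2=\operatorname{Tr}a\rho a^\dagger,\qquad
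\|x^\dagger a\sigma^{1/2}\|_2^2=\operatorname{Tr}\big[\rho\,\sigma^{-\bar z}a\sigma a^\dagger\sigma^{-z}\big].
$$

The operator multiplying $\rho$ in the last trace is supported on $AB$, where $\rho$ and $\sigma$ have the same marginal. That trace therefore equals $\operatorname{Tr}a\sigma a^\dagger$. Both quantities are at most $\|a\|_\infty^2$, which proves 3.

For 4, consider

$$
h(p)=\langle\zeta,\mathsf K(p)\eta+\dot\eta\rangle,\qquad \tilde h(p)=\langle\mathsf K(p)^*\eta-\dot\eta,\zeta\rangle .
$$

Both are analytic, are $O(1/|p|)$ at infinity, and have at most logarithmic singularities. They therefore lie in the Hardy space $H^2$ of the half-plane.

On the boundary, $h+\overline{\tilde h}=-\langle\zeta,\mathsf E_y\eta\rangle$, and $\overline{\tilde h}$ is orthogonal to $H^2$. Let $\varphi$ be the orthogonal projection of $\mathbf 1_{(-1,1)}$ onto $H^2$. Then

$$
\int_{-1}^1h\,dy=\int\bar\varphi\,h\,dy=-\int\bar\varphi\,\langle\zeta,\mathsf E_y\eta\rangle\,dy .
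$$

The Hilbert transform of $\mathbf 1_{(-1,1)}$ is $\frac1\pi\ln|\frac{1+y}{1-y}|$, so $|\varphi|\le k$. The Cauchy–Schwarz inequality for $\mathsf E_y$ completes the proof. ∎

### B. Proof of Theorem 3(a)

Fix $O$ with $\|O\|_\infty\le1$. Starting from $\zeta_0=O\eta_0$, apply the twirl average of $U_z^*$ for each gate and pass to the limit as in SM S1 D. The result solves

$$
\dot\zeta=-i[H,\zeta]+\frac12\sum_l\int_{-1}^1\mathsf K_l(iy)^*\zeta\,dy .
$$

By property 3 of Lemma S1, $\zeta_t=O_t\eta_t$ with $\|O_t\|_\infty\le1$. Differentiating $\|\zeta_t\|_2^2$ and using $\|\zeta_0\|_2\le1$ gives

$$
\sum_l\int_0^T\!\!\int_{-1}^1\mathcal E_{l,y}(\zeta_t)\,dy\,dt\le2. \tag{S8}
$$

Let $J(O)=|\langle\zeta_T,\eta_T\rangle-\langle\zeta_0,\eta_0\rangle|$. The Hamiltonian does not change $\langle\zeta,\eta\rangle$, so part 4 of Lemma S3 gives

$$
J(O)\le\frac12\sum_l\int_0^T\!\!\int_{\mathbb R}k(y)\sqrt{\mathcal E_{l,y}(\zeta_t)\,\mathcal E_{l,y}(\eta_t)}\,dy\,dt .
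$$

If $\Delta=0$, this vanishes by part 1. Assume $\Delta>0$.

By parts 1 and 2 and Cauchy–Schwarz, the range $|y|>1$ contributes at most $C\sqrt{\Gamma\Delta}$.

For $|y|<1$, put $m(y)=\sum_l\int_0^T\mathcal E_{l,y}(\eta_t)\,dt$. Parts 1 and 3 give $\int m\le2\Delta$ and $m\le4\Gamma$. Let $d=1/(e+\Gamma/\Delta)$. Use the first bound where $1-|y|\ge d$ and the second elsewhere:

$$
\int_{-1}^1k^2m\,dy\le C(\Delta+\Gamma d)\ln^2(e/d)\le C\Delta\ln^2(e+\Gamma/\Delta).
$$

Combining this with Eq. (S8) by Cauchy–Schwarz, and adding the outer range, we obtain

$$
J(O)\le C\sqrt\Delta\,\big[\sqrt\Gamma+\ln(e+\Gamma/\Delta)\big]. \tag{S9}
$$

It remains to relate $J$ to the error. For Hermitian $O$, the purifications of SM S1 B satisfy

$$
|\operatorname{Tr}O(\hat\rho-\rho_0)|\le2\,\big|\mathbb E\langle\hat\psi-\psi,O\psi\rangle\big|+\mathbb E\|\hat\psi-\psi\|^2 .
$$

By Eq. (S5), the limit of the right side is at most $2J(O)+2J(1)$. Apply Eq. (S9) and maximize over $O$. ∎

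## S4. A Qutrit and a Qubit That Attain the Bounds

### A. The process

Let $S$ be a qutrit and $Q$ a qubit. On $S$, put

$$
P_i=|i\rangle\langle i|,\qquad X=|0\rangle\langle1|+|1\rangle\langle0|,\qquad a=|2\rangle\langle1| .
$$

For $|\mu|\le\frac12$, define

$$
\sigma_\mu=\tfrac13(1+\mu X),\qquad \omega_\mu=\sigma_\mu-\tfrac16P_0>0,\qquad
\varrho_\mu=\tfrac16P_0\otimes|0\rangle\langle0|+\omega_\mu\otimes|1\rangle\langle1| .
$$

The marginal of $\varrho_\mu$ on $S$ is $\sigma_\mu$. We use two kinds of gates.

* A *decay* applies $\mathcal N_s=e^{s\mathcal D[a]}$ to $S$. Its recovery acts only on $S$.
* A *refresh* measures $Q$ and, on outcome 1, replaces the state of $S$ by $\frac65\omega_{\mu'}$. Its recovery acts on the whole system, so its loss is zero.

Since $\mathcal N_s(P_0)=P_0$, a decay followed by a refresh takes $\varrho_\mu$ to $\varrho_{\mu'}$. We follow the block $Q=0$ through the denoiser.

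To meet the full-rank assumption, replace this block of the initial state by $\frac16[(1-\nu)P_0+\nu1/3]$ with small $\nu>0$. A refresh preserves the two blocks and acts as the identity on the block $Q=0$. Its reference is block diagonal, so by Eq. (2) its recovery also leaves that block unchanged, at every angle.

The recovery of a decay depends only on the marginal on $S$, which stays uniformly positive. The losses and the recovered block therefore converge as $\nu\to0$. We compute at $\nu=0$ and leave slack in the final inequalities.

### B. Loss and rotation of one decay

With $\mathsf H(\tau)=-\operatorname{Tr}\tau\ln\tau$, the loss of a decay is

$$
\ell(\mu,s)=\mathsf H(\sigma_\mu)-\mathsf H(\mathcal N_s\sigma_\mu)-\mathsf H(\omega_\mu)+\mathsf H(\mathcal N_s\omega_\mu).
$$

This function is analytic near the origin and vanishes at $s=0$. It also vanishes at $\mu=0$, where $\sigma_0$ and $\omega_0$ are diagonal and agree on levels 1 and 2. Conjugation by $1-2P_0$ shows that it is even in $\mu$. Hence, for small $\mu,s\ge0$,

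$$
\ell(\mu,s)\le C\mu^2s. \tag{S10}
$$

The Kraus operators of $\mathcal N_s$ are $K=e^{-sP_1/2}$ and $\sqrt{1-e^{-s}}\,a$. Both $\sigma_\mu$ and $\mathcal N_s\sigma_\mu$ preserve the subspace $V=\operatorname{span}\{|0\rangle,|1\rangle\}$, and $a^\dagger$ annihilates it. On states supported in $V$, the rotated Petz map is therefore conjugation by the unitary

$$
u_\theta=\sigma_\mu^z\,K\,(K\sigma_\mu K)^{-z}\big|_V,\qquad z=(1-i\theta)/2 .
$$

Work in an eigenbasis of $\sigma_\mu|_V$, and let $x_{ij}$ be the logarithm of the ratio of eigenvalues $i$ and $j$. The divided-difference formula for the derivative of a matrix power gives

$$
(\partial_su_\theta|_{s=0})_{ij}=\tfrac12(P_1)_{ij}\Big[(e^{zx_{ij}}-1)\coth\frac{x_{ij}}2-e^{zx_{ij}}\Big],
$$

interpreted by continuity at $x_{ij}=0$. The bracket equals $-i\theta-\frac{1+\theta^2}4x_{ij}+O(x_{ij}^2)$. Since $[\ln\sigma_\mu,P_1]=\mu[X,P_1]+O(\mu^2)$,

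$$
\partial_su_\theta|_{s=0}=-\frac{i\theta}2P_1+\frac{\mu(1+\theta^2)}8\big(|1\rangle\langle0|-|0\rangle\langle1|\big)+O(\mu^2). \tag{S11}
$$

Let $\mathsf B(\mu,s)$ be the $3\times3$ matrix by which the twirled map acts on Bloch vectors of $V$. Here $P_0$ has Bloch vector $e_3$, and $X$ corresponds to the axis $e_1$. The matrix $\mathsf B$ is an average of rotations, hence a contraction. It is smooth because the derivatives of $u_\theta$ grow polynomially in $\theta$.

We have $\mathsf B(\mu,0)=1$. At $\mu=0$ we have $u_\theta=e^{-is\theta P_1/2}$, so $\mathsf B(0,s)$ fixes $e_3$. It equals $1+O(s^2)$ because $f$ is even. Finally, $\int\theta^2f\,d\theta=\frac13$, so Eq. (S11) gives $\partial_\mu\partial_s\mathsf B(0,0)\,e_3=e_1/3$. Taylor's theorem now yields

$$
\|\mathsf B-1\|\le C(s^2+\mu s),\qquad
\mathsf Be_3-e_3=\mu s\Big(\frac{e_1}3+O(\mu+s)\Big). \tag{S12}
$$

### C. Proof of Theorem 2(b)

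Put

$$
Z=\Big(\sum_j\delta_j^{2/3}\Big)^{3/2},\qquad \lambda_j=(\delta_j/Z)^{1/3},\qquad \beta=\min\{1,\sqrt Z\},
$$

so that $\sum_j\lambda_j^2=1$. For a small absolute constant $\alpha>0$, choose $s_j=\alpha\lambda_j$ and $\mu_j=\alpha\beta\lambda_j$, and set $\mu_{M+1}=0$.

Start from $\varrho_{\mu_1}$. Group $j$ consists of a decay of strength $s_j$ followed by a refresh to $\varrho_{\mu_{j+1}}$. By Eq. (S10),

$$
\Delta^{(j)}\le C\alpha^3\beta^2\lambda_j^3\le C\alpha^3\delta_j\le\delta_j/2 .
$$

Write $\mathsf B_j=\mathsf B(\mu_j,s_j)$. Whatever angles the refreshes use, the normalized block $Q=0$ of $\hat\rho$ has Bloch vector $\mathsf B_1\cdots\mathsf B_Me_3$. Its displacement is

$$
\mathsf B_1\cdots\mathsf B_Me_3-e_3=\sum_j\mathsf B_1\cdots\mathsf B_{j-1}\,(\mathsf B_je_3-e_3).
$$

By Eq. (S12), every partial product is within $C\sum_j(s_j^2+\mu_js_j)\le2C\alpha^2$ of the identity. The $e_1$ component of the displacement is therefore at least

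$$
\Big(\frac13-C\alpha\Big)\sum_j\mu_js_j\ge\frac{\alpha^2\beta}4 .
$$

The block has weight $\frac16$, so $\varepsilon\ge\alpha^2\beta/48$ at $\nu=0$. A sufficiently small $\nu>0$ gives the theorem. ∎

### D. Proof of Theorem 3(b)

Choose an absolute constant $\kappa$ large enough that

$$
\chi=\tfrac65\big(\omega_\mu-\kappa^{-1}\mathcal D[a]\omega_\mu\big)
$$

is a state for all $|\mu|\le\frac12$. Take $H=0$ and the jump $a$, recovered on $S$. Add the nine jumps

$$
\sqrt\kappa\,\chi^{1/2}|i\rangle\langle j|\otimes|1\rangle\langle1|,\qquad i,j\in\{0,1,2\},
$$

each recovered on the whole system. Together they replace the qutrit by $\chi$ at rate $\kappa$ when $Q=1$.

The state $\varrho_\mu$ is stationary, because $\mathcal D[a]\omega_\mu+\kappa(\frac56\chi-\omega_\mu)=0$. As with a refresh, the nine jumps have zero loss, and their recoveries leave the block $Q=0$ unchanged. Over a time $T$, Eq. (S10) gives

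$$
\Gamma=(1+3\kappa)T,\qquad \Delta\le C\mu^2T .
$$

The recovered Bloch vector is $e^{T\mathsf G}e_3$, where $\mathsf G=\partial_s\mathsf B(\mu,0)$. By Eq. (S12), $\|\mathsf G\|\le C\mu$ and $\mathsf Ge_3=\mu\,(e_1/3+O(\mu))$. When $\mu$ and $\mu T$ are small, the displacement is therefore at least $\mu T/4$.

Take $T=\alpha\gamma$ and $\mu=\alpha\sqrt{\delta/\gamma}$, so that $\mu\le\alpha$ and $\mu T\le\alpha^2$. For a small absolute constant $\alpha$, we obtain

$$
\Gamma\le\gamma,\qquad \Delta\le\delta/2,\qquad \varepsilon\ge\alpha^2\sqrt{\gamma\delta}/48 .
$$

A sufficiently small $\nu>0$ completes the proof. ∎
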